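\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{alg}{Algorithm}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Uniquely solvable generalized absolute value equations with no contractive matrix splitting iteration method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract:} Convergence theorems for matrix splitting methods for generalized absolute value equations (GAVEs) usually rest on a contraction estimate, and their hypotheses have been weakened repeatedly in the direction of unique solvability. We show that this approach cannot reach unique solvability. From the Fano plane we construct GAVEs of order $21$ that have a unique solution for every right-hand side, but for which no stationary iteration built from linear maps and one vector absolute value per step is a contraction, or even nonexpansive, in any norm. The splitting matrices and the number of auxiliary variables are unrestricted. Such equations fill an open set in every order $n\ge 21$. They include standard absolute value equations and all modulus reformulations of a $P$-matrix linear complementarity problem.
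\end{quote}

\section{Introduction}\label{sec:intro}
This paper concerns the system of generalized absolute value equations (GAVEs)
\begin{equation}\label{eq:gave}
Ax-B|x|-c=0
\end{equation}
of Rohn \cite{rohn2004}. The data are $A,B\in\R^{n\times n}$ and $c\in\R^n$, and $|x|$ is taken componentwise. For $B=I$ one speaks of absolute value equations (AVEs). We call \eqref{eq:gave} \emph{regular} if it has exactly one solution for every $c$. Regularity is completely characterized (Lemma~\ref{lem:reg}). Under the equivalence with the linear complementarity problem (LCP) it corresponds to the class of $P$-matrices \cite{cps,mame2006}. See \cite{survey} for a survey.

Many solvers for \eqref{eq:gave} come from a splitting of $A$. The Newton-based matrix splitting (NMS) method of Zhou, Wu and Li \cite{zhwl2021} is Algorithm~\ref{alg:nms}, where the shift matrix has been absorbed into $M$ and $N$. It contains the Picard iteration \cite{rohf2014}, the modified Newton-type method \cite{wacc2019} and their shifted and relaxed versions \cite{liyi2021,zhsh2023}. Li and Chen \cite{lich2023} added an auxiliary vector $y$ with $Qy=|x|$ and obtained the generalized NMS (GNMS) method, Algorithm~\ref{alg:gnms}. Later methods use momentum \cite{lich2023b}, Gauss--Seidel sweeps \cite{luo2025} or a maximum-based reformulation \cite{wuhl2024}.

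\begin{alg}\label{alg:nms}
Let $A=M-N$ with $M$ nonsingular. For $k=0,1,2,\dots$, compute
$$x^{k+1}=M^{-1}(Nx^k+B|x^k|+c).$$
\end{alg}

\begin{alg}\label{alg:gnms}
Let $A=M-N$ and $Q=Q_1-Q_2$ with $M$, $Q$, $Q_1$ nonsingular, and let $\tau>0$. For $k=0,1,2,\dots$, compute
$$\begin{cases}
y^{k+1}=(1-\tau)y^k+\tau Q_1^{-1}(Q_2y^k+|x^k|),\\
x^{k+1}=M^{-1}(Nx^k+BQ_1y^{k+1}-BQ_2y^k+c).
\end{cases}$$
\end{alg}

The convergence proofs for these methods follow one pattern. Two copies of the iteration are subtracted, the inequality $\big||x|-|\tilde x|\big|\le|x-\tilde x|$ is applied, and a contraction in a suitable norm results. For instance, \cite[Theorem 3.1]{lich2023} bounds the differences in $y$ and $x$ by a nonnegative $2\times2$ matrix of spectral radius less than one, which gives a contraction in a weighted sum of the two norms. Li and Chen show that their condition implies regularity and weakens several earlier conditions. They also observe that the two conditions $\|A^{-1}B\|_2<1$ and $\rho(|A^{-1}B|)<1$ for the Picard iteration are incomparable, so the choice of norm matters. This leads to the converse question.
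\begin{quote}
\emph{If \eqref{eq:gave} is regular, can the splitting, the auxiliary variables and the norm always be chosen so that the iteration is a contraction?}
\end{quote}

We prove that the answer is no (Theorem~\ref{thm:main}). For a fixed method, such as the Picard iteration, a counterexample is easy to find. The difficulty is to exclude all methods, of all state dimensions, in all norms at once. The size of $A^{-1}B$ is no obstruction, since contractive methods exist for equations with arbitrarily large $\rho(A^{-1}B)$ (Example~\ref{ex:ring}). Our obstruction is topological. A nonexpansive method produces a path of $n\times n$ matrices from $A^{-1}B$ to a triangular matrix, and all matrices on this path satisfy an inequality that involves neither the method nor the norm. For a matrix built from the Fano plane, the solution set of this inequality is disconnected.

To our knowledge, no regular GAVEs with this property were known, even for Algorithm~\ref{alg:nms}. The closest results in spirit are in robust control, where nonlinear feedback is known to achieve more than linear feedback \cite{blme1999,shhw2026}. We use three known ideas. The first is the joint spectral radius \cite{rost1960,bewa1992}. The second is the sign-nonsingularity of the Fano incidence matrix, familiar from P\'olya's permanent problem \cite{rst1999}. The third is the degeneration of torus orbits in a Grassmannian \cite{ggms1987,ksz1991}. The facts that we need from the last two topics are proved below.

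Section~\ref{sec:prel} fixes the notation and constructs the matrix. Section~\ref{sec:main} defines the class of methods and proves the main theorem, with corollaries for AVEs and LCPs. Two examples are given in Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:prel}
\textbf{Notation.} For a vector $t$, $[t]$ is the diagonal matrix with diagonal $t$, and $\one$ is the vector of ones. The sets of diagonal matrices with diagonal entries in $[-1,1]$ and in $(-1,1)$ are $\cD$ and $\cD^\circ$. The spectral radius is $\rho(\cdot)$, and $\triangle$ is the symmetric difference of sets. A matrix is called \emph{triangular} if it is lower triangular after a simultaneous permutation of rows and columns. A polynomial is \emph{multiaffine} if it has degree at most one in each variable.

\begin{lem}\label{lem:reg}\cite{wush2021}
The GAVEs \eqref{eq:gave} is regular if and only if $A-BD$ is nonsingular for all $D\in\cD$.
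\end{lem}

\begin{lem}\label{lem:jsr}\cite{rost1960,bewa1992}
Let $\mathcal M$ be a compact set of $m\times m$ matrices. Its joint spectral radius satisfies
$$\hat\rho(\mathcal M)=\inf_{\|\cdot\|}\ \max_{X\in\mathcal M}\|X\|=\sup_{k\ge1}\ \max_{X_1,\dots,X_k\in\mathcal M}\rho(X_k\cdots X_1)^{1/k},$$
where the infimum is over all operator norms induced by norms on $\R^m$.
\end{lem}

\begin{lem}\label{lem:multi}
Let $\pi(w)=\sum_{\mathcal I}\alpha_{\mathcal I}\prod_{i\in\mathcal I}w_i$ be a multiaffine polynomial in $n$ variables.
\begin{itemize}
\item[(a)] If $\pi\ge0$ on $[-1,1]^n$ and $\pi(0)>0$, then $\pi>0$ on $(-1,1)^n$.
\item[(b)] If $\omega>0$, then $|\alpha_{\mathcal I}|\prod_{i\in\mathcal I}\omega_i\le3^n\max\{|\pi(w)|:\omega\le w\le2\omega\}$ for all $\mathcal I$.
\end{itemize}
\end{lem}
\begin{proof}
The value of $\pi$ at an interior point of the cube is a combination of all its vertex values with positive weights. This gives (a). For $n=1$ we have $\alpha_\emptyset=2\pi(\omega)-\pi(2\omega)$ and $\alpha_{\{1\}}\omega=\pi(2\omega)-\pi(\omega)$. Applying this in each variable gives (b).
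\end{proof}

Label both the points and the lines of the Fano plane by $\mathbb Z_7$, and let the point $p$ lie on the line $l$ if $p-l\in\{0,1,3\}$. Two points lie on exactly one line, and two lines meet in exactly one point. The incidence graph $\mathcal H$ (the Heawood graph) is bipartite and cubic, has $14$ vertices, and has no cycle of length less than six. We index the coordinates of $\R^{21}$ by its edges $e=(l(e),p(e))$.

Define $U,V\in\R^{21\times7}$ by $U_{e,p(e)}=V_{e,l(e)}=1$, all other entries being zero, and put
$$K(t)=V^\top[t]U,\qquad t\in\R^{21}.$$
The $(l,p)$ entry of $K(t)$ is $t_{(l,p)}$ if $p$ lies on $l$, and zero otherwise.

\begin{lem}\label{lem:fano}
We have $\det K(t)=\sum_{S}\prod_{e\in S}t_e$, where $S$ runs over the perfect matchings of $\mathcal H$. In particular, $K(t)$ is nonsingular for all $t>0$.
\end{lem}
\begin{proof}
The perfect matchings are the permutations $\sigma$ of $\mathbb Z_7$ with $\sigma(l)-l\in\{0,1,3\}$. There are at least two of them, $l\mapsto l$ and $l\mapsto l+1$. Suppose that such a permutation has a cycle of even length. The steps of this cycle are $1$ or $3$, so their sum is even, divisible by $7$ and at most $18$. Hence the sum is $14$, with four steps $3$ and two steps $1$. Then three cyclically consecutive steps are $1,3,3$, and they already close the cycle, a contradiction. Thus all cycles are odd and $\sigma$ is even.
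\end{proof}

From $K(\one)K(\one)^\top=2I+\one\one^\top$ we obtain $K(\one)^{-1}=\frac12K(\one)^\top-\frac16\one\one^\top$. Let
\begin{equation}\label{eq:C0}
\Pi=UK(\one)^{-1}V^\top,\qquad C_0=I-2\Pi\in\R^{21\times21}.
\end{equation}
Then $\Pi$ is the projection onto ${\rm range}\,U$ along $\ker V^\top$, and $C_0^2=I$. Explicitly,
$$(C_0)_{ef}=\begin{cases}-2/3,& e\ne f\text{ and }p(e)\text{ lies on }l(f),\\ 1/3,&\text{otherwise.}\end{cases}$$

\section{The general splitting method and its contraction analysis}\label{sec:main}
Let \eqref{eq:gave} be regular. We consider the following iteration.

\begin{alg}\label{alg:gen}
Choose an integer $m$, matrices $E\in\R^{m\times m}$, $F,J\in\R^{m\times n}$, $H\in\R^{n\times m}$, and a triangular matrix $T\in\R^{n\times n}$ with all $|T_{ii}|<1$. Given $\xi^0\in\R^m$, for $k=0,1,2,\dots$ compute
\begin{equation}\label{eq:gen}
\begin{cases}
x^k=H\xi^k+T|x^k|,\\
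\xi^{k+1}=E\xi^k+F|x^k|+Jc.
\end{cases}
\end{equation}
\end{alg}

The first equation determines $x^k$ uniquely by substitution. The number $m$ and the five matrices may depend on $A$ and $B$ in any way, but not on $c$ or $k$. The method is \emph{consistent} if, for every $c$, the iteration map $\xi^k\mapsto\xi^{k+1}$ has exactly one fixed point, and the corresponding $x$ solves \eqref{eq:gave}.

Algorithms~\ref{alg:nms} and \ref{alg:gnms} are consistent methods with $T=0$ and with $\xi^k=x^k$ and $\xi^k=(x^k,y^k)$, respectively. Storing earlier iterates and their absolute values in $\xi^k$ gives all stationary multistep and momentum methods, including those of \cite{soso2023,lich2023b}. The matrix $T$ accounts for sweeps. For example, in the method of \cite{luo2025}, $\xi^k$ is the right-hand side of the triangular system solved in each step.

For any $x,\tilde x$ there is $D\in\cD$ with $|x|-|\tilde x|=D(x-\tilde x)$. Hence two runs of \eqref{eq:gen} satisfy
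\begin{equation}\label{eq:err}
\xi^{k+1}-\tilde\xi^{k+1}=\cA_{D_k}(\xi^k-\tilde\xi^k),\qquad \cA_D=E+FD(I-TD)^{-1}H,
\end{equation}
with $D_k\in\cD$. Denote by $\hat\rho$ the joint spectral radius of $\{\cA_D:D\in\cD\}$. Our main result is the following.

\begin{thm}\label{thm:main}
The matrix $C_0$ in \eqref{eq:C0} has an open neighbourhood $\mathcal U$ with the following property. If \eqref{eq:gave} is regular and $A^{-1}B$ has a principal submatrix in $\mathcal U$, then every consistent Algorithm~\ref{alg:gen} has $\hat\rho>1$. Consequently,
\begin{itemize}
\item[(a)] for every $c$ and every norm on $\R^m$, the Lipschitz constant of the iteration map is greater than one;
\item[(b)] some product $\cA_{D_k}\cdots\cA_{D_1}$ with $D_1,\dots,D_k\in\cD$ has spectral radius greater than one.
\end{itemize}
For each $n\ge21$, the pairs $(A,B)$ satisfying the hypotheses form a nonempty open set. It contains $A=I$, $B={\rm diag}(\theta C_0,0)$ for all $\theta<1$ sufficiently close to $1$.
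\end{thm}

The proof has three steps. Step 1 removes the method and the norm from the problem, and leaves a question about the connectedness of a set of matrices. Step 2 divides the most symmetric members of this set into two types. Step 3 extends this division to the whole set.

\medskip
\noindent\textbf{Step 1: a necessary condition for $\hat\rho\le1$.} Define the transfer matrix
$$G(\lambda)=T+H(\lambda I-E)^{-1}F,\qquad G(\infty)=T.$$

\begin{lem}\label{lem:cons}
For a consistent method, $I-E$ is nonsingular and $G(1)=A^{-1}B$. In any norm, the Lipschitz constant of the iteration map equals $\max_{D\in\cD}\|\cA_D\|$.
\end{lem}
\begin{proof}
Consider the pairs $(x,u)$ for which some $\xi$ satisfies
\begin{equation}\label{eq:pair}
x=H\xi+Tu,\qquad (I-E)\xi=Fu+J(Ax-Bu).
\end{equation}
They form a subspace. By consistency and regularity it contains all pairs $(x,|x|)$, so it is $\R^{2n}$. Taking $u=0$ shows that $H$ is onto.

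Let $E\eta=\eta$, and let $x$ solve \eqref{eq:gave} with $c=AH\eta$. Apply \eqref{eq:pair} to the pair $(x-H\eta,|x|)$. Then $\xi+\eta$ is a fixed point for $c=0$ with corresponding vector $x$. Hence $x=0$ and $H\eta=0$. Now $\eta$ and $0$ are both fixed points for $c=0$, so $\eta=0$. Thus $I-E$ is nonsingular, and \eqref{eq:pair} with $x=A^{-1}Bu$ gives $G(1)=A^{-1}B$.

By \eqref{eq:err}, the Lipschitz constant is at most $\max_D\|\cA_D\|$. Conversely, given $\eta\in\R^m$ and $D\in\cD$, put
$$h=(I-TD)^{-1}H\eta,\qquad x=\tfrac12(D|h|+h),\qquad \tilde x=\tfrac12(D|h|-h).$$
Then $x-\tilde x=h$ and $|x|-|\tilde x|=Dh$. Choose $\tilde\xi$ with $H\tilde\xi=\tilde x-T|\tilde x|$. The states $\tilde\xi+\eta$ and $\tilde\xi$ produce $x$ and $\tilde x$, and their images differ by $\cA_D\eta$.
\end{proof}

Call $G\in\R^{n\times n}$ \emph{admissible} if $\det(I-GD)\ne0$ for all $D\in\cD^\circ$. The determinant is then positive, and all $|G_{ii}|\le1$. We associate with $G$ the $n$-dimensional subspace
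$$L(G)=\{(z,s)=((G-I)u,(G+I)u):u\in\R^n\}\subset\R^{2n}.$$
For $t>0$ and $y\in\R^n$, consider the linear system
\begin{equation}\label{eq:resp}
(z,s)\in L(G),\qquad z-[t]^{-1}s=y.
\end{equation}
With $d_i=(t_i-1)/(t_i+1)$ and $D=[d]\in\cD^\circ$, it reads $2(DG-I)u=(I+D)y$. Hence $G$ is admissible if and only if \eqref{eq:resp} is uniquely solvable for all $t>0$. In that case $z=P_G(t)y$, where
\begin{equation}\label{eq:P}
P_G(t)=\tfrac12\big(I-(I-D)X\big)(I+D),\qquad X=(I-GD)^{-1}G.
\end{equation}
In particular, $P_G(\one)=\frac12(I-G)$. Also, $G$ is triangular in a given ordering of the indices if and only if all $P_G(t)$ are.

The map $G\mapsto L(G)$ is a homeomorphism onto the open set of $n$-dimensional subspaces on which $(z,s)\mapsto z-s$ is bijective. We therefore identify $G$ with $L=L(G)$, and also write $P_L$ for $P_G$.

Two admissible matrices $G$ and $G'$ are \emph{compatible} if
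\begin{equation}\label{eq:comp}
|P_G(t)_{ij}\,P_{G'}(t)_{ji}|\le13\qquad\text{for all }t>0\text{ and }i\ne j.
\end{equation}
An admissible matrix $C$ is \emph{linked} if some connected set of matrices, all compatible with $C$, contains both $C$ and a triangular matrix. We will use three properties of these notions.

\begin{itemize}
\item[(P1)] \emph{Limits of compatible pairs are compatible.} Indeed, admissibility passes to limits by Lemma~\ref{lem:multi}(a), and then so does \eqref{eq:comp}.
\item[(P2)] \emph{For positive diagonal $\Phi$ and $\Psi$, the scaling $(z,s)\mapsto(\Phi z,\Psi s)$ preserves admissibility, compatibility, triangularity and linkedness.} Indeed, by \eqref{eq:resp} the image $L'$ of $L$ satisfies $P_{L'}(\Psi\Phi^{-1}t)=\Phi P_L(t)\Phi^{-1}$.
\item[(P3)] \emph{Principal submatrices of a linked matrix are linked.} Indeed, if $t_i=1$ for $i\notin\mathcal I$, then \eqref{eq:P} gives $P_G(t)_{\mathcal I\mathcal I}=P_{G_{\mathcal I\mathcal I}}(t_{\mathcal I})$.
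\end{itemize}

\begin{lem}\label{lem:link}
If some consistent method has $\hat\rho\le1$, then $A^{-1}B$ is linked.
\end{lem}
\begin{proof}
Since $E=\cA_0$, we have $\rho(E)\le1$. By Lemma~\ref{lem:cons}, $G(\lambda)$ for $1\le\lambda\le\infty$ is a continuous path from $A^{-1}B$ to $T$. By (P1), it suffices to show that $G(\lambda_1)$ and $G(\lambda_2)$ are compatible for all real $\lambda_1,\lambda_2>1$. Choose a norm with
$$\varrho:=\max_{D\in\cD}\|\cA_D\|<\min\{\lambda_1,\lambda_2\}.$$
We use the following observation. If $x=H\xi+Tu$ and $u=Dx$ with $D\in\cD$, then
\begin{equation}\label{eq:obs}
x=(I-TD)^{-1}H\xi\qquad\text{and}\qquad E\xi+Fu=\cA_D\xi.
\end{equation}

Suppose that $x=G(\lambda_1)Dx$. With $u=Dx$ and $\xi=(\lambda_1I-E)^{-1}Fu$, \eqref{eq:obs} gives $\lambda_1\xi=\cA_D\xi$. Hence $\xi=0$ and $x=0$. So $G(\lambda_1)$, and likewise $G(\lambda_2)$, is admissible.

Fix $D\in\cD^\circ$, and put $X_k=(I-G(\lambda_k)D)^{-1}G(\lambda_k)$ for $k=1,2$. We claim that
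\begin{equation}\label{eq:avg}
\det(I-\Delta Z)>0\quad\text{if }D+\Delta\in\cD\text{ and }Z\in\{X_1,\,X_2,\,\tfrac12(X_1+X_2)\}.
\end{equation}
The first two choices of $Z$ are the case $\lambda_1=\lambda_2$ of the third. The matrices $\Delta$ form a convex set containing $0$, so it is enough to prove nonsingularity. Let $h=\frac12\Delta(X_1+X_2)h$, and put
$$x_k=X_kh,\qquad u_k=Dx_k+h,\qquad \xi_k=(\lambda_kI-E)^{-1}Fu_k.$$
Then $x_k=G(\lambda_k)u_k=H\xi_k+Tu_k$, and
$$u_1-u_2=D(x_1-x_2),\qquad u_1+u_2=(D+\Delta)(x_1+x_2).$$
Applying \eqref{eq:obs} to the difference and to the sum gives
$$\|\lambda_1\xi_1\pm\lambda_2\xi_2\|\le\varrho\|\xi_1\pm\xi_2\|.$$
On the other hand, the convex function $\|\alpha\xi_1+\beta\xi_2\|$ attains its maximum on the rectangle $|\alpha|\le\lambda_1$, $|\beta|\le\lambda_2$ at a corner. Therefore
$$\min\{\lambda_1,\lambda_2\}\max_\pm\|\xi_1\pm\xi_2\|\le\max_\pm\|\lambda_1\xi_1\pm\lambda_2\xi_2\|.$$
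It follows that $\xi_1=\xi_2=0$. By \eqref{eq:obs}, $x_1+x_2=0$, and so $h=0$. This proves \eqref{eq:avg}.

Put $r_i=1-|d_i|$ and $\hat Z=[r]Z$. Take $\Delta$ with entries $\sigma r_i$ and $\sigma'r_j$ in positions $i\ne j$ and zeros elsewhere. Then \eqref{eq:avg} gives
$$1-\sigma\hat Z_{ii}-\sigma'\hat Z_{jj}+\sigma\sigma'(\hat Z_{ii}\hat Z_{jj}-\hat Z_{ij}\hat Z_{ji})>0\qquad(\sigma,\sigma'\in[-1,1]).$$
Hence $|\hat Z_{ii}|<1$ and $|\hat Z_{jj}|<1$. Averaging over $\pm(\sigma,\sigma')$ gives $|\hat Z_{ii}\hat Z_{jj}-\hat Z_{ij}\hat Z_{ji}|<1$. Thus $|\hat Z_{ij}\hat Z_{ji}|<2$ for all three choices of $Z$.

For $\alpha=(\hat X_1)_{ij}(\hat X_2)_{ji}$ and $\beta=(\hat X_2)_{ij}(\hat X_1)_{ji}$, these three bounds imply $|\alpha\beta|\le4$ and $|\alpha+\beta|\le12$. So $|\alpha|\le13$. Finally, \eqref{eq:P} and $1-d_i^2\le2r_i$ give
$$|P_{G(\lambda_1)}(t)_{ij}P_{G(\lambda_2)}(t)_{ji}|=\tfrac14(1-d_i^2)(1-d_j^2)\,|(X_1)_{ij}(X_2)_{ji}|\le|\alpha|\le13.\qedhere$$
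\end{proof}

\medskip
\noindent\textbf{Step 2: split subspaces compatible with $C_0$.} In Steps 2 and 3 we take $n=21$. By \eqref{eq:C0},
$$L_0:=L(C_0)={\rm range}\,U\times\ker V^\top.$$
Solving \eqref{eq:resp} with Lemma~\ref{lem:fano} shows that $C_0$ is admissible and that $P_{C_0}(t)=UK(t)^{-1}V^\top[t]$. That is,
\begin{equation}\label{eq:P0}
P_{C_0}(t)_{ef}=t_f\,(K(t)^{-1})_{p(e),l(f)}.
\end{equation}
Let $\cC$ be the set of all matrices, or subspaces, compatible with $C_0$. It is closed by (P1). At $t=\one$, \eqref{eq:comp} gives $|G_{fe}(C_0)_{ef}|\le52$ for $e\ne f$. Since $C_0$ has no zero entry, $\cC$ is compact.

Attach the coordinate $z_e$ to the point $p(e)$ and the coordinate $s_e$ to the line $l(e)$. Then $\R^{42}=\bigoplus_v\cW_v$, where $\cW_v$ is spanned by the three coordinates attached to the vertex $v$ of $\mathcal H$. A subspace $L$ is \emph{split} if $L=\bigoplus_vL_v$ with $L_v\subset\cW_v$. The subspace $L_0$ is split: at a point the three coordinates are equal, and at a line they sum to zero.

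Given a set $S$ of edges, rename the coordinates by
$$(a_e,b_e)=(z_e,s_e)\quad(e\in S),\qquad (a_e,b_e)=(s_e,z_e)\quad(e\notin S).$$
We call $S$ a \emph{basis} of $L$ if $L=\{b=-\Gamma a\}$ for some matrix $\Gamma$. Every admissible $L$ has a basis. To see this, expand the nonzero determinant of the map $(z,s)\mapsto z-s$ on $L$ by linearity in its rows. If $S$ is a basis, then $S\triangle\mathcal I$ is a basis exactly when $\det\Gamma_{\mathcal I\mathcal I}\ne0$. The bases of $L_0$ are the perfect matchings of $\mathcal H$.

Fix a basis $S$ of an admissible $L$. Put $w_e=1/t_e$ for $e\in S$ and $w_e=t_e$ for $e\notin S$. The system \eqref{eq:resp} becomes $(I+[w]\Gamma)a=\tilde y$, where $\tilde y_e=y_e$ for $e\in S$ and $\tilde y_e=-w_ey_e$ otherwise. Hence $\det(I+[w]\Gamma)>0$ for all $w>0$. Moreover, each off-diagonal entry of $P_L(t)$ is a nonzero multiple of the same entry of $(I+[w]\Gamma)^{-1}$, and
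\begin{equation}\label{eq:PG}
P_L(t)_{fe}=-\frac{t_e}{t_f}\big((I+[w]\Gamma)^{-1}\big)_{fe}\qquad(e,f\notin S,\ e\ne f).
\end{equation}

Now let $L$ be split. Direct each edge $e$ from the vertex carrying $b_e$ to the vertex carrying $a_e$. The edges of $S$ then run from lines to points, and the others run from points to lines. Since $L$ is split, $\Gamma_{fe}\ne0$ only if $f$ starts where $e$ ends. In particular, $\Gamma$ has zero diagonal.

A \emph{cycle} of $(L,S)$ is a cyclic sequence of distinct edges in which $\Gamma_{fe}\ne0$ whenever $f$ follows $e$. Since $\mathcal H$ is cubic, such a sequence is a simple directed cycle $\gamma$ of $\mathcal H$. It has at least six edges, which are alternately in and out of $S$. The submatrix $\Gamma_{\gamma\gamma}$ is a weighted cyclic permutation matrix, so $S\triangle\gamma$ is again a basis. Expanding the determinant gives
\begin{equation}\label{eq:det}
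\det(I+[w]\Gamma)=1+\sum\pm\prod_{\gamma}\ \prod_{e\in\gamma}w_e\Gamma_{e^+e}.
\end{equation}
Here the sum is over the nonempty families of disjoint cycles $\gamma$, and $e^+$ is the edge that follows $e$.

A \emph{crossing} is a triple $(e,g,f)$ with $g\in S$ and $\Gamma_{fg}\Gamma_{ge}\ne0$. It is a directed path of length three from the point $p_0=p(e)$ to the line $l_0=l(f)$. We have $e,f\notin S$, and $p_0$ does not lie on $l_0$, because $\mathcal H$ has no $4$-cycle.

For any point $p_0$ not on a line $l_0$, let $p_1,p_2,p_3$ be the points of $l_0$, and let $l_i$ be the line through $p_0$ and $p_i$. Let $p_i'$ be the third point on $l_i$, and let $l_i'$ be the third line through $p_i$. The paths of length three from $p_0$ to $l_0$ are the three paths $p_0\,l_i\,p_i\,l_0$. None of them uses an edge of
$$\cN(p_0,l_0)=\{(l_i,p_i'),\ (l_i',p_i):i=1,2,3\}.$$
Let $\mathcal B_R(p_0,l_0)$ be the box of all $t$ with $t_h\in[R,2R]$ for $h\in\cN(p_0,l_0)$ and $t_h\in[1,2]$ for the other edges. The next lemma uses the geometry of the Fano plane. Its exponent $2$ is what the proof of Lemma~\ref{lem:gap}(b) needs.

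\begin{lem}\label{lem:cross}
There are absolute constants $R_0\ge1$ and $\beta_1>0$ with the following property. Let $L\in\cC$ be split with basis $S$, and let $(e,g,f)$ be a crossing from $p_0$ to $l_0$. Then
\begin{equation}\label{eq:cross}
|\Gamma_{fg}\Gamma_{ge}|\le\frac{\beta_1}{R^2}\max_{t\in\mathcal B_R(p_0,l_0)}\det(I+[w]\Gamma)\qquad\text{for all }R\ge R_0.
\end{equation}
\end{lem}
\begin{proof}
Write $\cN=\cN(p_0,l_0)$, and let $t\in\mathcal B_R(p_0,l_0)$. The set $\cN$ is a perfect matching of $\mathcal H$ with $p_0$ and $l_0$ deleted. Hence the minor of $K(t)$ without row $l_0$ and column $p_0$ has one term of modulus at least $R^6$, and its other terms are $O(R^5)$.

A perfect matching of $\mathcal H$ matches $p_0$ to some $l_i$ and $l_0$ to some $p_j$. It therefore omits $(l_i,p_i')$ and $(l_j',p_j)$, and contains at most four edges of $\cN$. Thus $\det K(t)=O(R^4)$. By Cramer's rule there are absolute constants $\beta_0>0$ and $R_0\ge1$ with
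$$|(K(t)^{-1})_{p_0,l_0}|\ge\beta_0R^2\qquad(R\ge R_0).$$
Insert this, \eqref{eq:P0} and \eqref{eq:PG} into \eqref{eq:comp}. Since $t_e\ge1$, we obtain
$$\big|{\rm adj}(I+[w]\Gamma)_{fe}\big|\le\frac{13}{\beta_0R^2}\det(I+[w]\Gamma).$$
The adjugate entry is multiaffine in $w$. By the Neumann series and \eqref{eq:det}, its coefficient of $w_fw_g$ is $\Gamma_{fg}\Gamma_{ge}$. As $t$ ranges over the box, $w$ ranges over a box $\omega\le w\le2\omega$. Since $f,g\notin\cN$, we have $\omega_f=1$ and $\omega_g=1/2$. Now Lemma~\ref{lem:multi}(b) gives \eqref{eq:cross}.
\end{proof}

For a split $L\in\cC$ with basis $S$, put
$$\kappa(L,S)=\max\{|\Gamma_{fg}\Gamma_{ge}|:g\in S,\ e,f\text{ arbitrary}\},$$
with $\kappa(L,S)=0$ if $S$ is empty. We say that $L$ has \emph{type 1} if it has only one basis, and \emph{type 2} otherwise.

\begin{lem}\label{lem:gap}
Let $L\in\cC$ be split with basis $S$.
\begin{itemize}
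\item[(a)] The following are equivalent: $L$ has type 1; $(L,S)$ has no cycle; $\kappa(L,S)=0$.
\item[(b)] There is an absolute constant $\kappa_0>0$ such that $\kappa(L,S)=0$ or $\kappa(L,S)\ge\kappa_0$.
\end{itemize}
Consequently, the type is locally constant on the set of split members of $\cC$.
\end{lem}
\begin{proof}
(a) A cycle gives a second basis and contains a crossing. Suppose that there is no cycle. Then all nonempty principal minors of $\Gamma$ vanish, so $S$ is the only basis. Moreover $\det(I+[w]\Gamma)=1$, and letting $R\to\infty$ in \eqref{eq:cross} shows that there is no crossing.

(b) Suppose that $0<\kappa=\kappa(L,S)\le1/(2R_0)$. Take a crossing that attains $\kappa$, and put $R=1/(2\kappa)$. On the corresponding box, $w_h\le1$ for $h\in S$ and $w_h\le2R$ for $h\notin S$. A cycle with $2j$ edges has $j$ edges in $S$, and its entries of $\Gamma$ pair off into the $j$ crossings through these edges. Its factor in \eqref{eq:det} thus has modulus at most $(2R\kappa)^j=1$. So the determinant is at most an absolute constant $\beta_2$, and \eqref{eq:cross} gives $\kappa\le4\beta_1\beta_2\kappa^2$. We may take $\kappa_0=\min\{1/(2R_0),\,1/(4\beta_1\beta_2)\}$.

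Finally, $S$ remains a basis of all subspaces near $L$, and $\kappa(\cdot,S)$ is continuous. The last assertion therefore follows from (a) and (b).
\end{proof}

\begin{lem}\label{lem:two}
Let $L,L'\in\cC$ be split, with $L_v=L'_v$ for all vertices $v$ except possibly two. Then $L$ and $L'$ have the same type.
\end{lem}
\begin{proof}
Suppose that $L$ has type 1, with basis $S$ and matrix $\Gamma$, and that $L'$ has type 2. Call an edge \emph{inner} if it meets neither of the two exceptional vertices. Let $S''$ be any basis of $L'$. We first note two facts.

(i) \emph{Every inner edge $g\in S$ belongs to $S''$.} Since $(L,S)$ has no crossing, column $g$ or row $g$ of $\Gamma$ is zero. If the column is zero, the unit vector of the coordinate $z_g$ lies in $L_{p(g)}=L'_{p(g)}$. If the row is zero, $s_g$ vanishes on $L_{l(g)}=L'_{l(g)}$, and hence on $L'$. In both cases no basis of $L'$ can have $(a_g,b_g)=(s_g,z_g)$. So $g\in S''$.

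(ii) \emph{At a nonexceptional vertex $v$, the sets $S$ and $S''$ have the same number of edges.} This number is $\dim L_v$ if $v$ is a point, and $3-\dim L_v$ if $v$ is a line.

Now fix a basis $S'$ of $L'$, with matrix $\Gamma'$. Let $\gamma$ be any cycle of $(L',S')$; one exists by Lemma~\ref{lem:gap}(a). At most four edges of $\gamma$ meet the exceptional vertices, so $\gamma$ has an inner edge. Let $g$ be any inner edge of $\gamma$. One of the bases $S'$ and $S'\triangle\gamma$ omits $g$, so $g\notin S$ by (i). Let $S''$ be the other one, which contains $g$. By (ii), each endpoint of $g$ meets an edge of $S\setminus S''$. By (i), this edge leads to an exceptional vertex.

It follows that the exceptional vertices are a point $p_0$ and a line $l_0$, and that $g$ is the middle edge of a path of length three between them. In particular, $p_0$ does not lie on $l_0$. Therefore every cycle of $(L',S')$ lies in the union of the three paths $p_0\,l_i\,p_i\,l_0$.

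No cycle thus meets $\cN(p_0,l_0)$. By \eqref{eq:det}, $\det(I+[w]\Gamma')$ is bounded on $\mathcal B_R(p_0,l_0)$ independently of $R$. But $\gamma$ consists of two of the three paths. It traverses one of them from $p_0$ to $l_0$, and this path is a crossing. Letting $R\to\infty$ in \eqref{eq:cross} gives a contradiction.
\end{proof}

\medskip
\noindent\textbf{Step 3: the type of an arbitrary member of $\cC$.} Let the group of vectors $\phi=(\phi_v)>0$ act on $\R^{42}$ by multiplying each $\cW_v$ by $\phi_v$. This is a scaling as in (P2), and it fixes the split subspace $L_0$. Hence $\cC$ is invariant under the action.

Let $\sigma=(v_1,\dots,v_{14})$ be an ordering of the vertices, and let $\pi_j$ be the coordinate projection onto $\cW_{v_j}$. For $L\in\cC$, define the split subspace
\begin{equation}\label{eq:gr}
L^\sigma=\bigoplus_{j=1}^{14}\pi_j\big(L\cap(\cW_{v_1}\oplus\cdots\oplus\cW_{v_j})\big).
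\end{equation}
By block Gaussian elimination, $L$ is spanned by vectors $\eta^1,\dots,\eta^{21}$ whose last nonzero blocks, regarded as vectors of $\R^{42}$, are linearly independent. For any such vectors, these blocks span $L^\sigma$. Taking $\phi_{v_j}=r^j$ and $r\to\infty$, we get $\phi L\to L^\sigma$. Thus $L^\sigma\in\cC$.

Exchanging two consecutive vertices in $\sigma$ changes at most two summands of \eqref{eq:gr}. By Lemma~\ref{lem:two}, the type of $L^\sigma$ does not depend on $\sigma$. We call it the \emph{type of $L$}. For split $L$ this agrees with the earlier definition, since $L^\sigma=L$. Let $\cC_1$ and $\cC_2$ be the sets of members of $\cC$ of types 1 and 2.

\begin{lem}\label{lem:sep}
The sets $\cC_1$ and $\cC_2$ are closed, and every triangular member of $\cC$ lies in $\cC_1$.
\end{lem}
\begin{proof}
We first show that the type is constant on the closure of each orbit. Let $\phi^kL\to L'$. After passing to a subsequence, there is an ordering $\sigma$ with $\phi^k_{v_1}\le\dots\le\phi^k_{v_{14}}$ for all $k$. Take $\eta^1,\dots,\eta^{21}$ as above, and let the last nonzero block of $\eta^i$ be at $v_{j(i)}$. The vectors $\phi^k\eta^i/\phi^k_{v_{j(i)}}$ are bounded and have the same last blocks as the $\eta^i$. Along a further subsequence they converge to vectors of $L'$ with these last blocks. Hence $(L')^\sigma=L^\sigma$, and $L'$ has the type of $L$.

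Now let $L^k\to L$ in $\cC$, where all $L^k$ have the same type. Let $O_k\subset\cC$ be the closure of the orbit of $L^k$. The sets $O_k$ are compact and connected. After passing to a subsequence, they converge in the Hausdorff metric to a compact connected set $O\subset\cC$, which contains $L$. The set $O$ also contains a limit point of the split subspaces $(L^k)^\sigma$. By Lemma~\ref{lem:gap}, this limit point has the same type as the $L^k$. To prove closedness, it remains to show that the type is constant on $O$.

We claim that $O$ meets only finitely many orbits. The action multiplies each Pl\"ucker coordinate $\Delta_{\mathcal I}$ (a maximal minor of a spanning matrix) by a monomial $\phi^{\nu(\mathcal I)}$. Let $L',L''\in O$ have the same set $\Sigma$ of nonzero Pl\"ucker coordinates. There are subspaces $\tilde L^k$ in the orbit of $L^k$ and group elements $\psi_k$ with $\tilde L^k\to L'$ and $\psi_k\tilde L^k\to L''$. So, for suitable nonzero scalars $\mu_k$,
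$$\mu_k\,\psi_k^{\nu(\mathcal I)}\longrightarrow\Delta_{\mathcal I}(L'')/\Delta_{\mathcal I}(L')\ne0\qquad(\mathcal I\in\Sigma).$$
After a change of sign of $\Delta(L'')$, we may assume that $\mu_k>0$ for large $k$. The logarithms of the left-hand sides lie in the linear space
$$\{(\alpha+\nu(\mathcal I)^\top y)_{\mathcal I\in\Sigma}:\alpha\in\R,\ y\in\R^{14}\},$$
which is closed. Hence the limits have the form $\mu\psi^{\nu(\mathcal I)}$, and $L''=\psi L'$. There are only finitely many sets $\Sigma$, so the claim follows.

Thus $O$ is covered by finitely many orbit closures, each of a single type. The disjoint sets $O\cap\cC_1$ and $O\cap\cC_2$ are therefore closed. Since $O$ is connected, one of them is empty. This proves that $\cC_1$ and $\cC_2$ are closed.

Finally, let $L\in\cC$ be triangular. Triangularity is preserved by the action and by limits, so $L^\sigma$ is triangular. For a basis $S$ of $L^\sigma$, the matrix $(I+[w]\Gamma)^{-1}$ has the same off-diagonal zeros as $P_{L^\sigma}(t)$, so it is triangular. Then $\Gamma$ is triangular with zero diagonal, and $(L^\sigma,S)$ has no cycle. By Lemma~\ref{lem:gap}(a), $L\in\cC_1$.
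\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that some open neighbourhood $\mathcal U$ of $C_0$ contains no linked matrix. Otherwise there are linked matrices $C_k\to C_0$. Let $\mathcal G_k$ be a connected set of matrices compatible with $C_k$ that contains $C_k$ and a triangular matrix $T_k$.

Every $G\in\mathcal G_k$ satisfies $|G_{ee}|\le1$ and $|G_{fe}(C_k)_{ef}|\le52$ for $e\ne f$. So the sets $\mathcal G_k$ are uniformly bounded for large $k$. By (P1), every limit point of a sequence $G_k\in\mathcal G_k$ lies in $\cC$. In particular $C_0\in\cC$. Since $L_0$ is split and $\mathcal H$ has more than one perfect matching, $C_0\in\cC_2$. After passing to a subsequence, the $T_k$ converge to a triangular member of $\cC$, which lies in $\cC_1$.

By Lemma~\ref{lem:sep}, $\cC_1$ and $\cC_2$ are disjoint compact sets of matrices. Let $2\delta>0$ be their distance. For large $k$, the connected set $\mathcal G_k$ contains a matrix at distance exactly $\delta$ from $\cC_1$. A limit point of these matrices lies in $\cC$, but in neither $\cC_1$ nor $\cC_2$. This contradiction proves the existence of $\mathcal U$.

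If $A^{-1}B$ has a principal submatrix in $\mathcal U$, then $A^{-1}B$ is not linked, by (P3). Lemma~\ref{lem:link} gives $\hat\rho>1$ for every consistent method. Statements (a) and (b) follow from Lemmas~\ref{lem:cons} and \ref{lem:jsr}.

By Lemma~\ref{lem:reg} and the compactness of $\cD$, the hypotheses on $(A,B)$ are open conditions. Since $C_0$ is admissible, $I-\theta C_0D$ is nonsingular for $0<\theta<1$ and $D\in\cD$. Hence $A=I$, $B={\rm diag}(\theta C_0,0)$ is regular for these $\theta$, and $\theta C_0\in\mathcal U$ when $\theta$ is close to $1$.
\end{proof}

Fix $\theta_0\in(0,1)$ such that $\theta C_0\in\mathcal U$ for $\theta_0<\theta<1$, where $\mathcal U$ is the neighbourhood from the proof. Since $C_0^{-1}=C_0$, the theorem applies to AVEs.

\begin{cor}\label{cor:ave}
For $\theta_0<\theta<1$, the AVEs $\theta^{-1}C_0x-|x|-c=0$ has a unique solution for every $c$, and no consistent Algorithm~\ref{alg:gen} for it is nonexpansive in any norm. In particular, this holds for the NMS and GNMS methods with any choice of $M$, $N$, $Q_1$, $Q_2$ and $\tau$.
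\end{cor}

\begin{rem}\label{rem:proofs}
Suppose that a proof compares two runs of a method, or two consecutive iterates, or an iterate and the solution, and uses nothing about $|x^k|-|\tilde x^k|$ except the bound $\big||x^k|-|\tilde x^k|\big|\le|x^k-\tilde x^k|$. Then it applies to \eqref{eq:err} with arbitrary $D_k\in\cD$. By Theorem~\ref{thm:main}(b), no such proof can even give boundedness for the equations above, whichever vectors it takes as the state. This covers the norm and comparison matrix arguments of \cite{lich2023,lich2023b,luo2025,rohf2014,wacc2019,zhwl2021}, and any refinement of them.
\end{rem}

The LCP with matrix $M$ and vector $q$ asks for $y\ge0$ with $My+q\ge0$ and $y^\top(My+q)=0$. For a positive diagonal matrix $\Omega$, the substitution $y=|x|+x$ turns it into the equivalent GAVEs
\begin{equation}\label{eq:mod}
(\Omega+M)x-(\Omega-M)|x|+q=0,
\end{equation}
on which the modulus-based splitting methods operate \cite{bai2010}. The freedom in $\Omega$ does not help.

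\begin{cor}\label{cor:lcp}
For all sufficiently small $\varepsilon>0$, $M=\Pi+\varepsilon I$ is a $P$-matrix with the following property. For every positive diagonal $\Omega$, no consistent Algorithm~\ref{alg:gen} for \eqref{eq:mod} is nonexpansive in any norm.
\end{cor}
\begin{proof}
Let $\theta_0<\theta<1$ and $k=(1+\theta)/(1-\theta)$, and put $\varepsilon=1/(k^2-1)$ and $\alpha=k-1/k$. Every sufficiently small $\varepsilon>0$ arises in this way. We have
$$\alpha M=k\Pi+k^{-1}(I-\Pi),\qquad (I+\alpha M)^{-1}(I-\alpha M)=\theta C_0.$$
So \eqref{eq:mod} is regular for $\Omega=\alpha^{-1}I$, and the LCP has a unique solution for every $q$. Hence $M$ is a $P$-matrix \cite[Theorem 3.3.7]{cps}, and \eqref{eq:mod} is regular for every $\Omega$.

For $C=(\Omega+M)^{-1}(\Omega-M)$ we have $L(C)=\{\Omega z=-Ms\}$. The scaling $(z,s)\mapsto(\alpha\Omega z,s)$ maps this subspace to $\{z=-\alpha Ms\}=L(\theta C_0)$, which is not linked. By (P2), $C$ is not linked. Lemmas~\ref{lem:link}, \ref{lem:cons} and \ref{lem:jsr} complete the proof.
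\end{proof}

\begin{rem}\label{rem:scope}
Theorem~\ref{thm:main} is a statement about contraction and does not assert divergence. A run with a fixed $c$ realizes only special sequences $D_k$ in \eqref{eq:err}, and it may converge for other reasons. The theorem does not cover methods whose matrices change with $k$, such as the generalized Newton method, or methods that evaluate the absolute value at two or more new vectors per step, such as \cite{sekd2026}. The neighbourhood $\mathcal U$ comes from a compactness argument, so we give no numerical value for $\theta_0$.
\end{rem}

\section{Examples}\label{sec:ex}
The first example writes the counterexample as a system of seven equations. The second shows how much the class of methods can achieve on other equations.

\begin{exam}\label{ex:fano}
The GAVEs $x-\theta C_0|x|-c=0$ can be written as
$$\Pi(x+\theta|x|)+(I-\Pi)(x-\theta|x|)=c.$$
Equivalently, $x-\theta|x|=Uy+c$ for some $y\in\R^7$, and $V^\top(x+\theta|x|-c)=0$. Let $k=(1+\theta)/(1-\theta)$, and let $\chi(r)=kr$ for $r\ge0$ and $\chi(r)=r/k$ for $r<0$. Eliminating $x$ gives
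$$\sum_{p\in\{l,\,l+1,\,l+3\}}\chi\big(y_p+c_{(l,p)}\big)=\sum_{p\in\{l,\,l+1,\,l+3\}}c_{(l,p)},\qquad l\in\mathbb Z_7.$$
This system is uniquely solvable for every $k\ge1$. For large $k$, the GAVEs has no nonexpansive splitting method. Its matrix $A^{-1}B=\theta C_0$ is small, with $\rho(A^{-1}B)=\theta<1$ and all entries of modulus less than $2/3$.
\end{exam}

\begin{exam}\label{ex:ring}
Let $n\ge2$, and define $Z$ by $(Zx)_1=-x_n$ and $(Zx)_i=x_{i-1}$ for $i\ge2$. Take $A=I-Z$ and $B=\frac12Z$. Then $\det(A-BD)=1+\prod_i(1+d_i/2)>0$ for $D\in\cD$, so \eqref{eq:gave} is regular. The eigenvalues of $Z$ are the $n$th roots of $-1$, and hence
$$\rho(A^{-1}B)=\frac1{4\sin(\pi/2n)}\ge\frac n{2\pi}.$$
Put $\varphi(r)=r+\frac12|r|$ and $\tau=1/(1+(3/2)^n)$. Consider the relaxed sweep
$$\begin{cases}
x_1^k=\xi_1^k,\qquad x_i^k=\xi_i^k+\varphi(x_{i-1}^k)\quad(i\ge2),\\
\xi_1^{k+1}=(1-\tau)\xi_1^k+\tau\big(c_1-\varphi(x_n^k)\big),\qquad \xi_i^{k+1}=c_i\quad(i\ge2).
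\end{cases}$$
It is a consistent instance of Algorithm~\ref{alg:gen}. If two states differ by $\eta$, their values of $\varphi(x_n)$ differ by $\sum_ig_i\eta_i$ with $0<g_i\le(3/2)^n$. So the first coordinates of their images differ by at most $(1-\tau)|\eta_1|+\sum_{i\ge2}|\eta_i|$, and the other coordinates agree. The sweep is therefore a contraction with factor $1-\tau$ in the norm $|\xi_1|+2\sum_{i\ge2}|\xi_i|$, although $\rho(A^{-1}B)\to\infty$ as $n\to\infty$.
\end{exam}

\section{Conclusions}\label{sec:con}
Unique solvability of GAVEs does not imply the existence of a contractive, or even nonexpansive, stationary splitting method of the form \eqref{eq:gen}. No choice of splitting, auxiliary variables or norm removes the obstruction, which holds on an open set of equations and for a $P$-matrix LCP. A convergence theorem for such methods that covers all regular GAVEs must therefore use more than the stepwise Lipschitz bound on the absolute value. We do not know the smallest order in which the obstruction occurs, or whether it persists when several absolute values are evaluated in each step.

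\end{document}
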